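\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Two-sided Monte Carlo Method for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Monte Carlo estimation of a functional of the solution of $x=Hx+b$. Weighted random walks need $\rho(H^+)<1$, where $H^+_{ij}=|H_{ij}|$. The multi-way walk of Wu and Gleich reaches this limit by global preprocessing. We show that the limit for Monte Carlo methods is in fact
\[
\rho(H)\,\rho(H^+)<1 .
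\]
Under this condition we construct a purely local unbiased estimator whose variance and expected work are finite. Both depend only on growth bounds for the powers of $H$ and $H^+$, and not on the dimension. No algorithm has such a guarantee when the product of the growth rates exceeds one. More generally, the best possible error after $N$ queries is $N^{-\min(1/2,\,\omega)}$ up to logarithms, where $\omega$ is an explicit harmonic measure. We prove this for general systems and for symmetric positive definite systems. The method rests on a sampling step that makes the cost of sign cancellation linear, instead of quadratic, in the total absolute weight of the walks.
\end{abstract}

\section{Introduction}

Monte Carlo solvers are attractive because they can estimate one functional of the solution of a linear system after reading a tiny part of it. Their weakness is cancellation. A walk cannot tell that its contribution will be cancelled by another walk, so its variance is governed by the absolute values of the entries. This has confined the method, since its beginnings~\cite{FL}, to systems that stay convergent when all signs are erased. We ask how much of this restriction is necessary.

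\subsection{The standard Monte Carlo method}

Let $H\in\R^{n\times n}$ and $x=Hx+b$. The goal is to estimate $\ip{h}{x}$, and we normalize so that $\norm{h}_2=\norm{b}_2=1$. The standard method follows a Markov chain along the rows of $H$ and weights each step so as to estimate $\ip{h}{H^\ell b}$ without bias. The second moment of the weight can grow like $\rho(H^+)^{2\ell}$ for every choice of transition matrix, even when $H^\ell b$ decays quickly~\cite{JML}.

Wu and Gleich~\cite{WG} cycle through several transition matrices and obtain finite variance whenever $\rho(H^+)<1$. They observe that this condition is already needed to truncate a weighted walk. Their transition matrices are computed from all of $H$, and they ask for a purely local method.

\subsection{Our Contributions}

We give a purely local method that also works far beyond $\rho(H^+)<1$, and we prove that its convergence rate is optimal.

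\paragraph{Local access.} Each of the following counts as one query.
\begin{itemize}
\item Draw an index $i$ with probability $h_i^2$.
\item For a given $i$, read $h_i$, $b_i$ and the absolute sums of row $i$ and column $i$.
\item For a given $i$, draw $j$ with probability proportional to $|H_{ij}|$, or to $|H_{ji}|$, and read the sign of that entry.
\end{itemize}
The \emph{work} of an algorithm is its number of queries.

\paragraph{Two classes of systems.} Fix $r>1$ and $K\ge2$. We always assume
\begin{equation}\label{eq:abs}
\norm{(H^+)^\ell}_1\le Kr^\ell,\qquad \norm{(H^+)^\ell}_\infty\le Kr^\ell\qquad(\ell\ge0).
\end{equation}
The dimension $n$ is unrestricted. The signed matrix satisfies one of two conditions.
\begin{itemize}
\item \emph{General class.} $\norm{H^\ell}_2\le K\sigma^\ell$ for all $\ell$, where $0<\sigma<1$. We put $E=\{z\in\mathbb C:|z|\le\sigma\}$.
\item \emph{Symmetric class.} $H$ is symmetric with spectrum in $E=[\alpha,\beta]$, where $-r<\alpha<0<\beta<1$. Thus $I-H$ is positive definite.
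\end{itemize}
Let $u$ be the harmonic function on $\{|z|<r\}\setminus E$ that equals $0$ on $E$ and $1$ on $|z|=r$. Put $\omega=u(1)\in(0,1)$. In the two classes, respectively,
\[
\omega=\frac{\log(1/\sigma)}{\log(r/\sigma)}
\qquad\text{and}\qquad
\omega=\frac{\int_\beta^1 P(t)^{-1/2}\,dt}{\int_\beta^r P(t)^{-1/2}\,dt},
\]
where $P(t)=(t-\alpha)(t-\beta)(r^2-\alpha t)(r^2-\beta t)$. The second formula holds because $dz/\sqrt{P(z)}$ is purely imaginary along both boundary components.

Let $e(N)$ be the smallest worst-case root mean square error over the class, among all algorithms with expected work at most $N$. The constants $c,C$ below depend only on the parameters of the class.

\begin{theorem}\label{thm:main}
For either class the following holds.
\begin{enumerate}
\item If $\omega>1/2$, there is a local unbiased estimator of $\ip hx$ with variance and expected work at most $C$. Moreover $cN^{-1/2}\le e(N)\le CN^{-1/2}$.
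\item If $\omega\le1/2$, then $N^{-\omega}(\log N)^{-C}\le e(N)\le N^{-\omega}(\log N)^{C}$ for large $N$.
\end{enumerate}
In the general class, $\omega>1/2$ if and only if $\sigma r<1$.
\end{theorem}

By Gelfand's formula, every matrix with $\rho(H)\rho(H^+)<1$ belongs to a general class with $\sigma r<1$. This includes every matrix with $\rho(H^+)<1$, so part 1 answers the question of Wu and Gleich.

The gain can be large. Every $d$-regular bipartite graph with $d\ge2$ has a signed adjacency matrix $A$ with $\norm A_2\le2\sqrt{d-1}$~\cite{MSS}. For $H=wA$, the condition $\rho(H^+)<1$ means $w<1/d$. Our condition holds for all $w<d^{-3/4}/\sqrt2$.

The method uses both the rows and the columns of $H$. This is essential, and it explains where the classical limit comes from.

\begin{theorem}\label{thm:row}
In the general class, if column queries are forbidden, then $e(N)$ equals $N^{-\omega/2}$ up to logarithmic factors. In particular the rate $N^{-1/2}$ is then impossible for every $r>1$.
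\end{theorem}

The idea is to write $\ip{h}{H^{2k}b}=\ip\psi\phi$ with $\psi=(H^T)^kh$ and $\phi=H^kb$, and to let signs cancel within each factor before multiplying. For this we need a meeting point $v$ with probability roughly proportional to $\psi_v^2$. We cannot evaluate $\psi_v$, and a walk from $h$ usually ends where $\psi$ has cancelled. Testing each candidate accurately would use up the whole gain. We therefore double the accuracy of the test repeatedly, with a rejection step at each doubling. An exact symmetry keeps the result unbiased.

\subsection{Related Work}

Convergence conditions for the standard walk are studied in~\cite{JML,BEHPS,WG}. Sublinear-time solvers~\cite{AKP,KWY} treat diagonally dominant systems, and randomly sparsified iteration~\cite{WW} is likewise analyzed under contraction in absolute value. Replacing large weights by branching is an old idea~\cite{KH}; see~\cite{CHKW} for a modern account. So is replacing the Neumann series by other polynomials obtained from conformal maps~\cite{Sab}.

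The closest general upper bounds are due to Stahlke~\cite{Sta}, for matrix products, and to Montanaro and Shao~\cite{MS}, for matrix functions. Their sampling costs are quadratic in the absolute weight of the walks. Montanaro and Shao also prove a lower bound for sparse matrices, with a different exponent.

Working from both ends is familiar in rendering~\cite{VG}, in local solvers~\cite{KWY} and in circuit simulation~\cite{SB}. Averaging two factors separately is the idea of the multilevel method of L\"uscher and Weisz~\cite{LW}, and it also underlies the optimal classical algorithm for Forrelation~\cite{AA}. In those two settings a suitable meeting point can be sampled directly. The new ingredient here is a way to sample it for arbitrary $H$, $h$ and $b$. Our last step is the inner product estimator of~\cite{VdN}, and we remove truncation bias as in~\cite{RG}.

For the lower bounds we use the Forrelation theorem of Aaronson and Ambainis~\cite{AA}, and the Gaussian rounding and interpolation technique of~\cite{RT,XWu}. The identity for distances in a tree that we use is known from harmonic analysis~\cite{BP}.

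\section{Two-sided Branching Random Walk}

In this section we build an estimator of $\ip{h}{p(H)q(H)b}$ for two real polynomials $p$ and $q$, and we bound its variance and work. Only~\eqref{eq:abs} is assumed, and any $r>0$ is allowed.

For $p(z)=\sum p_\ell z^\ell$ we write $|p|_r=\sum|p_\ell|r^\ell$. Throughout the section $p$ and $q$ have degree at most $D$, and $|p|_r,|q|_r\le1$. We set
\[
\psi=p(H)^Th,\qquad \phi=q(H)b,\qquad Q=H^+/r,\qquad L=2K(D+1).
\]

\subsection{Branching Transitions}

In a \emph{forward tree}, a particle at $i$ has a Poisson number of children at $j$ with mean $Q_{ij}$, independently for all $j$. In a \emph{backward tree} the mean is $Q_{ji}$. Either tree can be generated with $O(1)$ queries per particle. By~\eqref{eq:abs}, each generation has expected size at most $K$. The sign of a particle is the product of the signs of the entries of $H$ along its line of ancestors.

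Let $\gamma$ be a path of length $\ell$, and let $Q(\gamma)$ be the product of the offspring means along it. The \emph{planted tree} $\mathcal T^\gamma$ has one line of particles following $\gamma$. Each of the first $\ell$ particles on this line has, in addition, ordinary independent descendants up to generation $\ell$.

\begin{lemma}\label{lem:spine}
Let $\mathcal T$ be a tree with $\ell\le D$ generations after the root $v$, and let $\gamma_y$ be the path leading to a particle $y$. For every nonnegative function $F$,
\[
\E\sum_{y\text{ in generation }\ell}F(\gamma_y,\mathcal T)=\sum_{\gamma\text{ from }v}Q(\gamma)\,\E F(\gamma,\mathcal T^\gamma).
\]
In $\mathcal T^\gamma$, generation $\ell$ has expected size at most $L$, and the whole tree has expected size at most $L^2$.
\end{lemma}

\begin{proof}
A Poisson variable $\nu$ with mean $\lambda$ satisfies $\E[\nu g(\nu)]=\lambda\E g(\nu+1)$. Applying this at each particle along the line gives the identity. Each generation of $\mathcal T^\gamma$ has expected size at most $1+\ell K\le L$.
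\end{proof}

A \emph{backward sample at $v$} is generated as follows. Choose $\ell$ with probability $|p_\ell|r^\ell$, and grow a backward tree from $v$ for $\ell$ generations. With the remaining probability, take an empty tree. With sums over the particles $y$ of generation $\ell$, define
\[
Y=\sgn(p_\ell)\sum_y\sgn(y)\,h_y,\qquad Z=1+\sum_y1,\qquad S=\sum_yh_y^2,
\]
where $h_y$ is the entry of $h$ at the position of $y$. Write $\E_v$ for expectation over samples at $v$. Then
\begin{equation}\label{eq:sample}
\E_vY=\psi_v,\qquad Y^2\le (Z-1)S,\qquad \E_vZ\le L,\qquad \sum_v\E_vY^2\le L^2 .
\end{equation}
The first three statements follow from the definitions and the Cauchy--Schwarz inequality. For the last, Lemma~\ref{lem:spine} gives $\E_v[(Z-1)S\mid\ell]\le L\sum_jh_j^2(Q^\ell)_{jv}$, and the row sums of $Q^\ell$ are at most $K$.

A \emph{forward sample} $Y'$ is defined in the same way from $q$, $b$ and a forward tree. It satisfies $\E_vY'=\phi_v$ and $\sum_v\E_vY'^2\le L^2$. A sample of either kind has expected work $O(L)$.

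\subsection{The Two-sided Estimator}

A \emph{batch} of size $m$ at $v$ is a collection of $m$ backward samples at $v$. We record its averages $\bar Y$ and $\bar Z$, and we define its \emph{score} as
\[
G=\bar Y^2/\bar Z .
\]
The function $y^2/z$ is convex for $z>0$. So if two batches of equal size with scores $G$ and $G'$ are merged, the new score satisfies
\begin{equation}\label{eq:convex}
G''\le (G+G')/2 .
\end{equation}

\medskip
\noindent\fbox{\parbox{0.965\linewidth}{
\textbf{Algorithm 1: Two-sided estimator.} The parameter $M$ is a power of two.
\begin{enumerate}
\item Choose $\ell$ with probability $|p_\ell|r^\ell$, and return $0$ with the remaining probability. Draw $i$ with probability $h_i^2$ and grow a forward tree from $i$. Call its particles in generation $\ell$ \emph{seeds}. Process the seeds independently by steps 2--4.
\item Let $v$ be the position of the seed. Grow the backward tree at $v$ planted on the reversed path of the seed. Regard it as a batch of size $1$, and keep it with probability $G/S$.
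\item While the batch is kept and has size $m<M$, draw a fresh ordinary batch of size $m$ at $v$ and merge the two. Keep the merged batch with probability $2G''/(G+G')$.
\item If a batch of size $M$ is kept, let $\bar Y'$ be the average of $M$ fresh forward samples at $v$. The seed contributes $\bar Y'\bar Z/\bar Y$.
\item Return the sum $X$ of the contributions.
\end{enumerate}}}
\medskip

The acceptance probabilities are at most one by~\eqref{eq:sample} and~\eqref{eq:convex}. We set $G/S=0$ when $S=0$. A kept batch has $G>0$, so there is no other division by zero. Although a kept batch is not made of independent samples, its law is known exactly.

\begin{lemma}\label{lem:law}
For every $m\in\{1,2,4,\dots,M\}$ and every nonnegative function $F$,
\[
\E\sum_{\text{kept batches of size }m}F(v,\bar Y,\bar Z)=\sum_v\E_v\big[G\,F(v,\bar Y,\bar Z)\big].
\]
On the right, the batch consists of $m$ independent backward samples.
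\end{lemma}

\begin{proof}
The expected number of seeds with a given path $\gamma$ from $i$ to $v$ of length $\ell$ is $|p_\ell|r^\ell h_i^2Q(\gamma)$. By Lemma~\ref{lem:spine} for backward trees, the expected sum of $F$ over the planted trees of step 2 is therefore $\sum_v\E_v[SF]$. Keeping each with probability $G/S$ proves the case $m=1$.

Assume the statement for $m$. The expected sum of $F$ over kept batches of size $2m$ is then
\[
\sum_v\E_v\Big[G\cdot\frac{2G''}{G+G'}\,F(v,\bar Y'',\bar Z'')\Big].
\]
Here the two halves are independent ordinary batches, double primes refer to their union, and the integrand is zero when $G+G'=0$. Everything except the first factor $G$ is symmetric in the two halves. We may therefore replace that factor by $(G+G')/2$, which leaves $\sum_v\E_v[G''F]$.
\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:est}
The output of Algorithm 1 satisfies
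\[
\E X=\ip{h}{p(H)q(H)b},\qquad \E X^2\le L^2\Big(\norm\phi_2^2+\frac{L^2}{M}\Big).
\]
Its expected work is $O\big(L^3\log(2M)+LM\norm\psi_2^2\big)$.
\end{theorem}

\begin{proof}
Let $X_y$ be the contribution of seed $y$. By Lemma~\ref{lem:law} and~\eqref{eq:sample},
\[
\E\sum_yX_y^2=\sum_v\E_v\big[\bar Z\,\mathbf 1_{\bar Y\ne0}\big]\,\E_v\bar Y'^2\le L\Big(\norm\phi_2^2+\frac{L^2}M\Big).
\]
If there are $\nu$ seeds, then $X^2\le\nu\sum_yX_y^2$. Given the forward tree of step 1, the law of $X_y$ depends only on the path of $y$. Lemma~\ref{lem:spine} therefore gives $\E[\nu\sum_yX_y^2]\le L\,\E\sum_yX_y^2$, which proves the second moment bound.

In particular $\sum_y|X_y|$ is integrable. Applying Lemma~\ref{lem:law} to positive and negative parts gives
\[
\E X=\sum_v\E_v\Big[\frac{\bar Y^2}{\bar Z}\cdot\frac{\bar Z}{\bar Y}\,\mathbf 1_{\bar Y\neq0}\Big]\phi_v=\sum_v\psi_v\phi_v .
\]

Steps 1 and 2 have expected work $O(L^3)$. Since $\bar Z\ge1$, the expected number of kept batches of size $m$ is
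\[
\sum_v\E_vG\le\sum_v\E_v\bar Y^2\le\norm\psi_2^2+L^2/m .
\]
Each of them causes $m$ fresh samples to be drawn, at expected work $O(mL)$. Summing over $m=1,2,4,\dots,M$ gives the bound on the work.
\end{proof}

Before turning to linear systems, we record what this means for an arbitrary matrix product.

\begin{corollary}\label{cor:prod}
Let $U_1,\dots,U_T$ have spectral norm at most one, and let the absolute row and column sums of $U_t$ be at most $r_t\ge1$. Put $\Lambda=\prod r_t$. For $\varepsilon\le1$, one can estimate $\ip h{U_1\cdots U_Tb}$ with root mean square error $\varepsilon$ and expected work
\[
O\big(T^{O(1)}\log(2\Lambda)\cdot\Lambda\,\max_tr_t\,/\,\varepsilon^2\big).
\]
\end{corollary}

\begin{proof}
Choose $k$ so that $\Lambda_1=\prod_{t\le k}r_t$ and $\Lambda_2=\Lambda/\Lambda_1$ are both at most $(\Lambda\max r_t)^{1/2}$. Let $H$ be the block shift with blocks $U_t/r_t$, with $h$ in the first layer and $b$ in the last. Apply Theorem~\ref{thm:est} with $r=1$, $p=z^k$, $q=z^{T-k}$ and $\Lambda_2^2\le M<2\Lambda_2^2$. Then $\norm\psi_2\le1/\Lambda_1$ and $\norm\phi_2\le1/\Lambda_2$. Up to powers of $T$, the estimator $\Lambda X$ has second moment $O(\Lambda_1^2)$ and expected work $O(\log(2\Lambda)+\Lambda_2^2/\Lambda_1^2)$. Average independent copies.
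\end{proof}

Sampling single paths costs $\Lambda^2/\varepsilon^2$~\cite{Sta}. The linear dependence on $\Lambda$ is optimal up to logarithms, by the example in Section~\ref{sec:general}.

\section{Two-sided Monte Carlo Method}

We now apply the estimator to $(I-H)^{-1}$. We first choose polynomials that are small on $E$ and grow as slowly as possible on the circle $|z|=r$. We then write the inverse as a sum of products of these polynomials and bound the error.

\subsection{Residual Polynomials}

\begin{lemma}\label{lem:res}
For each class there are $\theta\in(0,1)$ and real polynomials $R_k$ of degree at most $Ck$, with $R_k(1)=1$, such that every $H$ in the class satisfies
\[
\norm{R_k(H)}_2\le C(k+1)^C\theta^{\omega k},\qquad |R_k|_r\le C(k+1)^C\theta^{-(1-\omega)k}.
\]
\end{lemma}

\begin{proof}
For the general class take $R_k=z^k$ and $\theta=\sigma/r$.

For the symmetric class we use an analogue of the Faber polynomials. Let $\Phi$ map $\{|z|<r\}\setminus E$ conformally onto an annulus $\{\theta<|w|<1\}$, with $\Phi(r)=1$. Then $|\Phi|=\theta^{1-u}$, and $\Phi$ commutes with complex conjugation. By reflection it extends analytically across $|z|=r$ up to a circle $|z|=r'>r$. Define
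\[
g_k(z)=\frac1{2\pi i}\oint_{|\zeta|=r'}\frac{\Phi(\zeta)^k}{\zeta-z}\,d\zeta\qquad(|z|<r').
\]
Contracting the contour onto $E$, where $|\Phi|$ tends to $\theta$, gives
\[
|g_k(z)-\Phi(z)^k|\le C\theta^k/\dist(z,E)\qquad(z\notin E).
\]
Hence $|g_k|\le C$ on $|z|=r$, and $|g_k(1)|=\theta^{(1-\omega)k}(1+o(1))$.

By the maximum principle, $u$ is at most a constant times the Green function of the interval $E$ with pole at infinity. So $u(z)\le C\dist(z,E)^{1/2}$. For large $k$, on the curve $\dist(z,E)=k^{-2}$ we thus have $|\Phi|^k\le C\theta^k$ and $|g_k|\le Ck^2\theta^k$. The last bound holds on $E$ as well, by the maximum principle.

The $\ell$th Taylor coefficient of $g_k$ is real and at most $C^k(r')^{-\ell}$ in absolute value. Truncating at a sufficiently large constant times $k$ therefore changes $g_k$ by at most $\theta^k$ on $|z|\le r$. Let $R_k$ be this truncation divided by its value at $1$. For the finitely many small $k$, take $R_k=1$. The claims follow from $\norm{R_k(H)}_2\le\max_E|R_k|$ and $|R_k|_r\le(\deg R_k+1)\max_{|z|=r}|R_k|$.
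\end{proof}

These polynomials depend only on the parameters of the class, so finding them requires no queries.

\subsection{Error Analysis}

\begin{theorem}\label{thm:upper}
The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:row} hold.
\end{theorem}

\begin{proof}
Define the polynomials
\[
p_k=R_k+R_{k+1},\qquad q_k=\frac{R_k-R_{k+1}}{1-z}.
\]
Since $R_0=1$, the products telescope:
\begin{equation}\label{eq:tel}
\ip hx-\sum_{k<J}\ip h{p_k(H)q_k(H)b}=\ip h{R_J(H)^2(I-H)^{-1}b}.
\end{equation}
We have $\norm{(I-H)^{-1}}_2\le C$. Also, if $g(1)=0$ then $|g/(1-z)|_r\le|g|_r/(r-1)$. So $p_k$ and $q_k$ obey the two bounds of Lemma~\ref{lem:res}, with larger constants. We can thus choose $A_k=C(k+1)^C\theta^{-(1-\omega)k}$ such that
\[
|p_k|_r,\ |q_k|_r\le A_k,\qquad \norm{p_k(H)}_2,\ \norm{q_k(H)}_2\le A_k\theta^k .
\]
Run Algorithm 1 on $p_k/A_k$ and $q_k/A_k$ with $\theta^{-2k}\le M<2\theta^{-2k}$, and multiply the output by $A_k^2$. By Theorem~\ref{thm:est}, this gives an unbiased estimator $X_k$ of the $k$th term in~\eqref{eq:tel}, with
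\begin{equation}\label{eq:term}
\E X_k^2\le C(k+1)^C\theta^{2k(2\omega-1)},\qquad \text{expected work}\le C(k+1)^C .
\end{equation}

Suppose $\omega>1/2$. Draw $k\ge0$ with probability $\pi_k$ proportional to $\theta^{k(2\omega-1)}$, and return $X_k/\pi_k$. By~\eqref{eq:term}, the second moment $\sum\E X_k^2/\pi_k$ and the expected work are bounded by convergent series. The estimator is unbiased because the right side of~\eqref{eq:tel} tends to zero. Averaging independent copies gives $e(N)\le CN^{-1/2}$.

Suppose $\omega\le1/2$. Choose $J$ with $\theta^{-2J}\asymp N$. For each $k<J$, average $N/(\log N)^C$ copies of $X_k$, and add the averages. Up to powers of $\log N$, the bias is at most $\theta^{2\omega J}\asymp N^{-\omega}$ and the variance is at most $\theta^{2J(2\omega-1)}/N\asymp N^{-2\omega}$.

For Theorem~\ref{thm:row}, use Algorithm 1 with $p=1$, $M=1$ and $q$ equal to $\sum_{\ell<J}z^\ell$ divided by its norm $|\cdot|_r$. No column is queried. After rescaling and averaging, the error is at most $C\sigma^J+CJ^Cr^J/\sqrt N$. Choosing $(r/\sigma)^J\asymp\sqrt N$ gives $N^{-\omega/2}(\log N)^C$.
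\end{proof}

\section{Lower Bounds}

In this section we show that the method cannot be improved. Section~\ref{sec:general} treats general systems and Section~\ref{sec:sym} treats symmetric ones.

We allow stronger queries than before. A query at $i$ returns $h_i$, $b_i$ and the whole of row $i$ and column $i$. The algorithm may also draw $i$ with probability $b_i^2$. By the inequalities of Markov and Chebyshev, to prove $e(N)\ge c\varepsilon$ it is enough to show the following: with $O(N)$ queries in the worst case, one cannot distinguish with probability $9/10$ between two families of systems whose values $\ip hx$ are separated by $\varepsilon$.

The bound $e(N)\ge cN^{-1/2}$ is the usual one for estimating a mean. Take $H=0$, let $h$ be constant, and let the entries of $\sqrt n\,b$ be independent signs with mean $\pm c/\sqrt N$, with $n$ large.

\subsection{General Systems}\label{sec:general}

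Let $U$ be the $2^m\times2^m$ orthogonal matrix with entries $2^{-m/2}(-1)^{x\cdot y}$, for $x,y\in\{0,1\}^m$. Aaronson and Ambainis~\cite{AA} proved the following. Suppose that $h$ and $b$ have entries $\pm2^{-m/2}$. Then deciding with bounded error whether $\ip h{Ub}\ge3/5$ or $|\ip h{Ub}|\le1/100$ requires reading $\Omega(2^{m/2}/m)$ entries.

\begin{theorem}\label{thm:lowgen}
In the general class, $e(N)\ge c(N\log N)^{-\omega}$. This holds for matrices with a bounded number of nonzeros in each row and column, even if $H$ is known in advance. Without column queries, $e(N)\ge cN^{-\omega/2}$.
\end{theorem}

\begin{proof}
Let $a=2\log_2(r/\sigma)$ and $m=\lfloor aT\rfloor$. The matrix $U$ is a tensor power of the $2\times2$ Hadamard matrix. So $U=U_1\cdots U_T$, where $U_t$ applies that matrix to $\lfloor at\rfloor-\lfloor a(t-1)\rfloor$ of the $m$ bits. Let $H$ be the block shift on layers $0,\dots,T$, with block $\sigma U_t$ in the rows of layer $t-1$ and the columns of layer $t$. Then $\norm H_2=\sigma$, and the row and column sums of $(H^+)^\ell$ are at most $\sigma^\ell2^{(a\ell+1)/2}=\sqrt2\,r^\ell$.

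Place $h$ in layer $0$ and $b$ in layer $T$, so that $\ip hx=\sigma^T\ip h{Ub}$. Drawing from $h_i^2$ or $b_i^2$ reveals nothing, since both laws are uniform. Choose $T$ so that $(r/\sigma)^T$ is a large constant times $N\log N$, up to a bounded factor. The cited theorem gives $e(N)\ge c\sigma^T\asymp(N\log N)^{-\omega}$.

For the last claim, take $J$ disjoint copies of $H$ and permute all indices at random. Fix $\tau=\pm1$. In each copy choose independently a uniform $y\in\{0,1\}^m$ and a uniform sign $s$. Put $sUe_y/\sqrt J$ in layer $0$ of $h$, and put $\tau se_y/\sqrt J$ in layer $T$ of $b$. Then $\ip hx=\tau\sigma^T$.

Let $J\to\infty$. With probability $1-o(1)$, every drawn index and every query to a previously unseen index lands in a new copy. Each copy is then entered once and explored only forward, so at most one of its layer-$0$ entries is read. This entry is independent of $y$, because of $s$. The answers have the same law for both values of $\tau$ until the algorithm finds $y$ in a copy that it entered at layer $0$. With $N$ queries this has probability at most $N/(2^m-N)$. Taking $2^m$ to be a large constant times $N$, up to a bounded factor, gives $e(N)\ge c\sigma^T\asymp N^{-\omega/2}$.
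\end{proof}

\subsection{Symmetric Systems}\label{sec:sym}

Here we need matrices whose spectrum is confined to the interval $E$. We first find a signed measure on $E$ that has small moments but a large integral against $1/(1-z)$. We then show that Gaussian fields with these moments as correlations are hard to detect. Finally we realize the fields on a finite signed graph.

\begin{lemma}\label{lem:measure}
For all small $\delta>0$ there are finitely many points $z_j\in E$ and real weights $c_j$ with $\sum|c_j|\le1$ such that
\[
\sum_j\frac{c_j}{1-z_j}\ge c\,\delta^\omega,
\]
and such that the moments $m_k=\sum_jc_j(z_j/r)^k$ satisfy $|m_k|\le2\delta$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $f(z)=1/(1-z)$. For a real polynomial $p$, put $R=1-(1-z)p$. Since $\log|R|$ is subharmonic,
\[
1=|R(1)|\le\big(\max_E|R|\big)^{1-\omega}\big(\max_{|z|=r}|R|\big)^\omega
\le(1+r)\big(\max_E|f-p|\big)^{1-\omega}(1+|p|_r)^\omega .
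\]
By the weighted inequality of arithmetic and geometric means,
\[
\max_E|f-p|+\delta(1+|p|_r)\ge\delta^\omega/(1+r).
\]
As $\omega<1$, the seminorm $g\mapsto\inf_p(\max_E|g-p|+\delta|p|_r)$ on $C(E)$ is at least $c\delta^\omega$ at $f$, when $\delta$ is small.

The Hahn--Banach theorem gives a signed measure $\mu$ that is dominated by this seminorm and attains it at $f$. So $\mu$ has total variation at most one, and $|\int z^k\,d\mu|\le\delta r^k$ for all $k$. The functions $f$ and $(z/r)^k$ are uniformly Lipschitz on $E$. Moving the mass of $\mu$ to a fine grid completes the proof.
\end{proof}

Put $a_j=z_j/r$, and let $\gamma$ be the standard Gaussian measure with one coordinate for each $j$. Consider the Markov chain
\[
X'_j=a_jX_j+(1-a_j^2)^{1/2}\,W_j,
\]
where the $W_j$ are independent standard normals. Its transition density $k(x,y)$ with respect to $\gamma$ is the Mehler kernel. It is symmetric and square integrable, and $k(-x,-y)=k(x,y)$. Define
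\[
\xi(x)=\sum_j|c_j|^{1/2}x_j,\qquad \eta(x)=\sum_j\sgn(c_j)|c_j|^{1/2}x_j .
\]

In the \emph{forest experiment} there is an unknown sign $\tau$. At each step the algorithm creates a new root, whose label has law $\gamma$, or a new child of an existing node, whose label is drawn from $k$ given the label of the parent. The labels $X_v$ are hidden. For each new node $v$ the algorithm sees
\begin{equation}\label{eq:obs}
g_v=\xi(X_v)+w_v,\qquad g'_v=\tau\eta(X_v)+w'_v,
\end{equation}
where $w_v$ and $w'_v$ are independent standard normals.

\begin{lemma}\label{lem:forest}
For an adaptive algorithm that creates at most $N$ nodes, the probabilities of acceptance under $\tau=1$ and $\tau=-1$ differ by at most $4N\sum_k(k+1)|m_k|$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic and reads at most $N$ nodes of a fixed finite forest. The two fields $\xi(X_u)$ and $\tau\eta(X_v)$ are jointly Gaussian. Their separate covariances do not depend on $\tau$. Their cross-covariance is $\tau m_{\dist(u,v)}$, which we read as zero for nodes in different trees. By convexity this defines a covariance matrix for every $\tau\in[-1,1]$.

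Let $F\in\{0,1\}$ be the output, and let $\bar F$ be its average over the noise $w,w'$. Then $\bar F$ is a smooth function of the two fields, with bounded derivatives. Gaussian interpolation, followed by integration by parts in the noise, gives
\[
\frac d{d\tau}\E F=\sum_{u,v}m_{\dist(u,v)}\,\E[F\,w_uw'_v].
\]
Condition on the two fields. The noise at unread nodes is centered and independent of the transcript. So we may replace $w_u$ and $w'_v$ by $S_u$ and $S'_v$, which equal them at nodes that are read and vanish elsewhere.

Extend each tree by an infinite line of ancestors above its root, and let $u^{(i)}$ be the $i$th ancestor of $u$. The sum
\[
B_k(u,v)=\sum_{i=0}^k\mathbf 1[u^{(i)}=v^{(k-i)}]
\]
equals one if $k-\dist(u,v)$ is a nonnegative even integer, and zero otherwise. Hence $\mathbf 1[\dist(u,v)=k]=B_k(u,v)-B_{k-2}(u,v)$, with $B_{-1}=B_{-2}=0$.

For fixed $i$ and $j$,
\[
\sum_{u,v}\mathbf 1[u^{(i)}=v^{(j)}]\,S_uS'_v=\Big\langle\sum_uS_ue_{u^{(i)}},\ \sum_vS'_ve_{v^{(j)}}\Big\rangle .
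\]
Each vector on the right is a martingale with at most $N$ steps. Each step is a fresh standard normal times a unit vector determined by the past. So each vector has expected squared length at most $N$, and the inner product has expected absolute value at most $N$. Therefore $|d\,\E F/d\tau|\le2N\sum_k(k+1)|m_k|$. Integrate over $[-1,1]$.
\end{proof}

\begin{theorem}\label{thm:lowsym}
In the symmetric class, $e(N)\ge cN^{-\omega}(\log N)^{-3}$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:measure} with $\delta=c'/(N\log^2N)$. We have $|m_k|\le\min(2\delta,\lambda^k)$, where $\lambda=\max(|\alpha|,\beta)/r<1$. Hence $\sum(k+1)|m_k|\le C\delta\log^2(1/\delta)$. For small $c'$, the bound in Lemma~\ref{lem:forest} is at most $1/2$. We now fix $N$, then choose a small $\varepsilon>0$, and finally let $n\to\infty$.

\emph{The kernel.} The operator with kernel $k_o(x,y)=\frac12(k(x,y)-k(x,-y))$ annihilates even functions. On the Hermite polynomials of odd total degree, its eigenvalues are products of an odd number of the $a_j$, with repetition allowed. Such a product has a factor of its own sign, and all factors are less than one in absolute value. So the spectrum of $k_o$ lies in $E/r$. The coordinate $x_j$ is an eigenfunction with eigenvalue $a_j$.

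Choose a finite partition of the label space that is invariant under $x\mapsto-x$, and let $k'$ be the average of $k$ over products of cells. For a suitable partition, $\norm{k'-k}_{L^2}\le\varepsilon$. The kernel $k'$ is bounded and symmetric, satisfies $k'(-x,-y)=k'(x,y)$, and has $\int k'(x,y)\,d\gamma(y)=1$. Its odd part $k'_o$ is a compression of $k_o$, so its spectrum also lies in $E/r$.

\emph{The system.} Give $n$ vertices independent labels $X_v$ with law $\gamma$, and put $d=n^{1/3}$. Independently for each pair $u\ne v$, let $A_{uv}=A_{vu}$ equal $s\in\{1,-1\}$ with probability $\frac d{2n}k'(X_u,sX_v)$, and zero otherwise. The diagonal is zero. Set
\[
H=(1-\varepsilon)\,rA/d .
\]
Let $B=C\sqrt{\log N}$, and let $g_v,g'_v$ be as in~\eqref{eq:obs}. Given these, let $\sqrt n\,h_v$ and $\sqrt n\,b_v$ be independent signs whose means are $g_v/B$ and $g'_v/B$, clipped to $[-1,1]$. Both $h$ and $b$ are unit vectors, and drawing from $h_v^2$ or $b_v^2$ gives a uniform vertex.

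Every degree is binomial with parameters $n-1$ and $d/n$. So with probability $1-o(1)$ all absolute row sums of $H$ are at most $r$. Given the labels, $A$ is a sum of independent bounded matrices with total variance $O(d)$. The matrix Bernstein inequality~\cite{Tropp} gives $\norm{A-\E[A\mid X]}_2=O(\sqrt{d\log n})$ with probability $1-o(1)$. Hence $A/d$ is within $o(1)$ in norm of the matrix with entries $k'_o(X_u,X_v)/n$.

This last matrix is constant on a fixed number of blocks. By the law of large numbers, its eigenvalues approach the spectrum of $k'_o$. Since $\alpha<0<\beta$, the factor $1-\varepsilon$ puts the spectrum of $H$ in $E$ with probability $1-o(1)$. So $H$ belongs to the class.

\emph{The value.} Let $\bar h$ and $\bar b$ be the conditional means of $\sqrt n\,h_v$ and $\sqrt n\,b_v$ as functions of the label. The law of large numbers also shows that $\ip h{H^\ell b}$ converges in probability to $\ip{\bar h}{((1-\varepsilon)rk'_o)^\ell\,\bar b}$, for each $\ell\ge0$. By polynomial approximation on $E$, the same holds with $1/(1-z)$ in place of $z^\ell$.

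The variables $g_v$ and $g'_v$ have variance at most $2$. So for a suitable constant in $B$, the functions $\bar h$ and $\bar b$ are within $N^{-2}$ of $\xi/B$ and $\tau\eta/B$ in $L^2(\gamma)$. With probability $1-o(1)$,
\[
\ip hx=\frac{\tau}{B^2}\sum_j\frac{c_j}{1-z_j}+O(N^{-2}+\varepsilon).
\]
For large $N$ and small $\varepsilon$, this gives $\tau\ip hx\ge cN^{-\omega}(\log N)^{-3}$.

\emph{What the algorithm sees.} In this step, implied constants may depend on $N$ and $k'$. Expose the label of a vertex only when it is queried. Given the labels and rows of the queried vertices, the remaining labels are independent. A missing edge to a queried vertex multiplies the density of a label by $1-O(d/n)$. An edge of sign $s$ to a queried vertex $u$ multiplies it by $k'(X_u,s\,\cdot)$.

Call a vertex \emph{seen} if it has been queried or listed in a row. With probability $1-o(1)$ only $O(d)$ vertices are ever seen. So a new row contains a new edge to a seen vertex with probability $O(d^2/n)$. Since $k'$ integrates to one in each variable, each unseen vertex is joined with each sign with probability $\frac d{2n}(1+O(d/n))$, independently.

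Up to total variation $O(d^2/n)=o(1)$, the signed rows can therefore be generated without reference to the labels, and the queried vertices form a forest. A root has a label with law $\gamma$. A vertex joined to its parent $u$ with sign $s$ has a label with density $k'(X_u,s\,\cdot)$.

Now multiply each label by the product of the edge signs on the way to its root. The new labels form a Markov chain on the forest with kernel $k'$. The functions $\xi$ and $\eta$ are odd, so this only changes the observations by known signs. Thus the algorithm can be simulated in the forest experiment with $k'$ in place of $k$.

For each fixed forest with at most $N$ nodes, replacing $k'$ by $k$ changes the law of the labels by at most $N\varepsilon$ in total variation. There are only finitely many such forests, so the effect on an adaptive algorithm tends to zero with $\varepsilon$. By Lemma~\ref{lem:forest}, the algorithm identifies a uniformly random $\tau$ with probability at most $3/4+o(1)$. This proves the theorem.
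\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:lowgen} and~\ref{thm:lowsym} together prove Theorems~\ref{thm:main} and~\ref{thm:row}.

\section{Conclusion}

We have determined when a linear system can be solved at the Monte Carlo rate with work independent of its dimension. For algorithms that only follow rows, the threshold is the classical one, $r=1$. With rows and columns it is $\sigma r=1$, and a purely local unbiased estimator works everywhere below it. For symmetric positive definite systems the threshold is $\omega=1/2$. Beyond these two-sided thresholds the optimal rate is $N^{-\omega}$, up to logarithms.

Some questions remain. We have not determined the logarithmic factors, so the exact behavior at $\omega=1/2$ is open. Our hard symmetric matrices have many nonzeros per row, and our lower bounds use a spread-out vector $h$. Better rates may be possible for symmetric matrices of a fixed sparsity, or for a single component of $x$. Finally, the results are theoretical, and we have not tested the estimator numerically.

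\end{document}
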